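# EXACT CONVEX RELAXATION OF VECTORIAL FREE BOUNDARY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational problems in $BV(\Omega;\mathbb R^m)$ with a convex, coercive, one homogeneous gradient energy. The potential $g$ is lower semicontinuous and superlinear, and its domain lies in no hyperplane. In space dimension $N\ge2$, we determine all the cases in which replacing $g$ by its convex envelope preserves the minimum for every bounded source term. This happens if and only if the envelope is the Lovász interpolant of $g$ on an oriented grid which splits the gradient energy and contains the boundary values. Under this condition, in any dimension, the solutions of the convex problem form the closed convex hull of the original ones. For $m=1$, this removes two assumptions from the relaxation theorem of Bouchitté and Phan and proves their conjecture on uniqueness. For $N\ge 2$ it also shows that their condition on the boundary datum is necessary.

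**Keywords:** relaxation, non convex problems, exclusion principle, minimal partitions

**Mathematics Subject Classification:** 49J45, 49Q20, 90C26

**Contents.** 1. Introduction. 2. Exclusion principle and main results. 3. Proof of the exclusion principle. 4. Construction of the optimal grid. 5. Counterexamples. 6. Application to multiphase problems. Appendix A. Lower semicontinuity.

## 1. Introduction

This paper deals with the $BV$ formulation of non convex problems of the form
$$\inf\Big\{\int_\Omega\big(h(\nabla u)+g(u)-f\cdot u\big)\,dx\ :\ u:\Omega\subset\mathbb R^N\to\mathbb R^m,\ u=u_0\text{ on }\Gamma\Big\},$$
where $h$ is convex and one homogeneous. We say that *the relaxation is exact* if replacing $g$ by its convex envelope $g^{**}$ preserves the infimum for every bounded $f$.

For $m=1$, Bouchitté and Phan [3, Theorem 2.4] proved exactness when $u_0$ avoids $Z:=\{g>g^{**}\}$, assuming that $Z$ is bounded and that $g$ is upper semicontinuous off a null set. Their proof uses the duality theory of [2], and the result is applied in [4]. The underlying exclusion principle goes back to Visintin [21]. For two phases, exactness follows by thresholding [6, 9].

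For vector valued unknowns, exact convex formulations are known for linearly ordered labels [19]. For general partitions there are convex relaxations [7] with a priori error bounds [15]. The extreme points of the total variation ball are also known to depend strongly on whether the matrix norm is a sum over the rows [5]. We are not aware of an earlier characterization of the exact cases.

Our main result (Theorem 2.4) provides one for all $m\ge1$ and $N\ge2$. The relaxation is exact if and only if there is a grid in $\mathbb R^m$ such that:

- a) $h$ splits along the axes of the grid;
- b) $u_0$ takes its values in the grid;
- c) $g^{**}$ is the Lovász interpolant of $g$, for a single orientation of the gaps of the grid.

Sufficiency comes from the coarea formula, in the spirit of [6, 9, 21]. It also yields the equivalence of uniqueness for the two problems, conjectured in [3, Remark 2.5]. The main work lies in necessity, since the axes, the grid and the orientation all have to be produced from an equality of infima. We do this by testing exactness on functions modelled on planar graphs.

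Several ideas are borrowed from discrete optimization. The interpolant is due to Lovász [16]. Its convexity on $\mathbb Z^m$ is $L^\natural$-convexity [17], and oriented versions were developed by Hirai [11], following Karzanov's work on orientability [12]. Auxiliary graphs and parity obstructions are standard in the classification of valued constraint problems over finite label sets; see [14], the planar version [10], and [13] for exactness of linear programming. None of these classification theorems is used here, where the labels form a continuum and $h$ acts on matrices of any rank.

The results are stated in Section 2 and proved in Sections 3 and 4. Section 5 illustrates conditions a) and c). In Section 6 we identify the partition problems whose relaxation on a simplex is exact, and we give a class of exact problems with coupled components.

## 2. Exclusion principle and main results

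Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with outer normal $\nu$. Let $\Gamma\subset\partial\Omega$ be a Borel set and $u_0\in L^1(\Gamma;\mathbb R^m)$. We assume throughout:

**(H1)** $h:\mathbb R^{m\times N}\to[0,+\infty)$ is convex, positively one homogeneous, and vanishes only at $0$.

**(H2)** $g:\mathbb R^m\to(-\infty,+\infty]$ is lower semicontinuous, $g(t)/|t|\to+\infty$ as $|t|\to\infty$, and $\operatorname{dom}g$ lies in no affine hyperplane.

**(H3)** $f\in L^\infty(\Omega;\mathbb R^m)$.

By (H2), $g^{**}$ is the largest convex minorant of $g$, and each point of its graph is a convex combination of points of the graph of $g$ [20, Corollary 3.47]. Set
$$J(u):=\int_\Omega h(Du)+\int_\Gamma h\big((u_0-u)\otimes\nu\big)\,d\mathcal H^{N-1},$$
with $J=+\infty$ outside $BV$, and consider
$$(\mathcal P_g)\qquad\inf\Big\{F_g(u):=J(u)+\int_\Omega\big(g(u)-f\cdot u\big)\,dx\ :\ u\in BV(\Omega;\mathbb R^m)\Big\}.$$
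The functional $J$ is lower semicontinuous in $L^1$ (Appendix A). Hence the sublevel sets of $F_g$ are compact in $L^1$, and $(\mathcal P_g)$ has solutions.

**Definition 2.1.** An *oriented grid* consists of:

- linear coordinates $t=(t_1,\dots,t_k,\hat t)\in\mathbb R^k\times\mathbb R^{m-k}$, with $0\le k\le m$;
- for each $i\le k$, a family of pairwise disjoint bounded open intervals of the $i$-th axis, called *gaps*;
- for each gap $I$, one of the two affine bijections $\tau_I:\bar I\to[0,1]$.

Its *support* $S$ is the closed set of points with no coordinate in a gap. The grid is *admissible* if $u_0\in S$ a.e. on $\Gamma$ and if, in terms of the corresponding rows $z=(z_1,\dots,z_k,\hat z)$,
$$h(z)=\sum_{i=1}^k h_i(z_i)+\hat h(\hat z),\tag{2.1}$$
where $h_i$ and $\hat h$ are the restrictions of $h$ to the blocks.

For $s\in(0,1)$, the *rounding* $T_s:\mathbb R^m\to S$ acts as follows. A coordinate $t_i$ lying in a gap $I$ becomes $\tau_I^{-1}(1)$ if $\tau_I(t_i)>s$, and $\tau_I^{-1}(0)$ otherwise. The other coordinates are unchanged. Thus $T_s$ acts on each coordinate by a nondecreasing map, and $\int_0^1T_st\,ds=t$. The *Lovász interpolant* of $g$ is
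$$Lg(t):=\int_0^1g(T_st)\,ds .$$
It is a convex combination of at most $k+1$ values of $g$. Jensen's inequality gives $Lg\ge g^{**}$.

**Theorem 2.2 (exclusion principle).** *Let $N\ge1$, and assume that $Lg=g^{**}$ for some admissible grid. Then, for every $f$:*

*i) $\min(\mathcal P_g)=\min(\mathcal P_{g^{**}})$.*

*ii) Every solution of $(\mathcal P_g)$ avoids $Z$ a.e. and solves $(\mathcal P_{g^{**}})$. If $u$ solves $(\mathcal P_{g^{**}})$, then $T_s\circ u$ solves $(\mathcal P_g)$ for every $s\in(0,1)$.*

*iii) $\operatorname{Argmin}(\mathcal P_{g^{**}})$ is the closed convex hull in $L^1$ of $\operatorname{Argmin}(\mathcal P_g)$. In particular, one problem has a unique solution if and only if the other does.*

The next result identifies the values which cannot be excluded.

**Theorem 2.3 (optimal grid).** *Let $N\ge2$ and let $\varphi$ be a convex function satisfying (H2). There is an admissible grid, depending only on $h$, $\varphi$ and the essential range of $u_0$, such that:*

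*i) $L\varphi=\varphi$;*

*ii) for every $g$ satisfying (H2) with $g^{**}=\varphi$, the relaxation is exact if and only if $g=\varphi$ on $S$.*

Together these give our main result, whose criterion does not require computing $g^{**}$.

**Theorem 2.4.** *Let $N\ge2$ and $m\ge1$, and assume (H1), (H2). The following are equivalent:*

*i) $\min(\mathcal P_g)=\min(\mathcal P_{g^{**}})$ for every $f\in L^\infty(\Omega;\mathbb R^m)$;*

*ii) there is an admissible grid for which $Lg$ is convex and $Lg\le g$.*

*In that case all the conclusions of Theorem 2.2 hold.*

*Proof.* Since $Lg\ge g^{**}$, the condition in ii) means that $Lg=g^{**}$. So ii) implies i) by Theorem 2.2. If i) holds, the grid of Theorem 2.3 for $\varphi=g^{**}$ satisfies $Lg=L\varphi=\varphi$. ∎

**Corollary 2.5.** *Let $m=1$ and assume (H1)–(H3).*

*i) If $u_0\notin Z$ a.e. on $\Gamma$, the conclusions of Theorem 2.2 hold. Moreover, for all but countably many $\lambda\in\mathbb R$, both problems with source $f+\lambda$ have a unique solution.*

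*ii) If $N\ge2$ and $\mathcal H^{N-1}(\{u_0\in Z\})>0$, then $\min(\mathcal P_{g^{**}})<\min(\mathcal P_g)$ for some $f$.*

*Proof.* Each point of $Z$ is interior to a compact interval on which $g^{**}$ is affine and at whose ends $g=g^{**}$. As $g$ is lower semicontinuous, $Z$ is open, its components are bounded, and $g^{**}$ is affine on their closures. Taking these components as gaps gives $Lg=g^{**}$, so Theorem 2.2 applies.

Generic uniqueness follows by a classical argument (compare [8]). The minimum is a finite concave function of $\lambda$, and $-\int u$ is a supergradient for each solution $u$. Outside a countable set of $\lambda$, all solutions therefore have the same integral. If $u,v$ are solutions, so are $u\vee v$ and $u\wedge v$, because $J(u\vee v)+J(u\wedge v)\le J(u)+J(v)$. Hence $u=v$.

For ii), exactness would give $u_0\in S\subset\mathbb R\setminus Z$ a.e., by Theorem 2.3. ∎

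**Remark 2.6.** The grid of Theorem 2.3 is the smallest possible. If another admissible grid, with support $S'$, reproduces $\varphi$, then $S\cap\operatorname{dom}\varphi\subset S'$. To see this, apply both theorems to the function equal to $\varphi$ on $S'$ and to $+\infty$ elsewhere.

**Remark 2.7.** The two minima may agree for a particular $f$ without the relaxation being exact. We make no claim of necessity for $N=1$.

## 3. Proof of the exclusion principle

Let $F_{g^{**}}(u)<+\infty$ and put $u^s:=T_s\circ u$. We claim that
$$F_{g^{**}}(u)=\int_0^1F_g(u^s)\,ds.\tag{3.1}$$
By Fubini's theorem, $\int_0^1\!\int_\Omega g(u^s)=\int_\Omega g^{**}(u)$. Hence $\int_0^1\|u^s\|_{L^1}ds<\infty$ and $\int_0^1u^s\,ds=u$. It remains to treat $J$.

By (2.1), $J(u)=\sum_iJ_i(u_i)+\hat J(\hat u)$, and the rounding leaves $\hat u$ unchanged. Fix $i$ and write $v=u_i$, $v_0=u_{0,i}$. The coarea formula gives $J_i(v)=\int_{\mathbb R}p(r)\,dr$, where
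$$p(r):=\int_\Omega h_i(D\mathbf 1_{\{v>r\}})+\int_\Gamma h_i\big((\mathbf 1_{\{v_0>r\}}-\mathbf 1_{\{v>r\}})\nu\big)\,d\mathcal H^{N-1}.$$
For the boundary term, note that $\mathbf 1_{\{v_0>r\}}-\mathbf 1_{\{v>r\}}$ has constant sign in $r$ and integrates to $v_0-v$.

If $r$ lies in the closure of no gap, then $\{u_i^s>r\}=\{v>r\}$. If $r$ lies in a gap $I$, then for all but countably many $s$ we have, up to null sets,
$$\{u^s_i>r\}=\{v>\tau_I^{-1}(s)\},\qquad\{v_0>r\}=\{v_0>\tau_I^{-1}(s)\}.$$
The second equality holds because $v_0$ avoids $I$. The coarea formula for $u^s_i$ therefore reads
$$J_i(u_i^s)=\int_{\mathbb R\setminus\bigcup I}p(r)\,dr+\sum_I|I|\,p\big(\tau_I^{-1}(s)\big).$$
Its integral in $s$ is $J_i(v)$, which proves (3.1).

Since $F_{g^{**}}\le F_g$, assertion i) follows. A solution of $(\mathcal P_g)$ then satisfies $F_g(u)=F_{g^{**}}(u)$, so it avoids $Z$ and solves the convex problem.

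If $u$ solves $(\mathcal P_{g^{**}})$, then $u^s$ solves $(\mathcal P_g)$ for a.e. $s$, by (3.1). This extends to every $s$, because $u^{s'}\to u^s$ pointwise as $s'\downarrow s$ and the solution set is compact in $L^1$. Finally, iii) follows from $u=\int_0^1u^sds$, since $\operatorname{Argmin}(\mathcal P_{g^{**}})$ is closed and convex. ∎

## 4. Construction of the optimal grid

This section proves Theorem 2.3. We write $\mathcal D:=\operatorname{dom}\varphi$ and denote by $\mathcal D^\circ$ its interior, which is nonempty. The letter $g$ stands for any function satisfying (H2) with $g^{**}=\varphi$. Averages are written as expectations.

We use two elementary facts. First, a random point of a finite dimensional closed convex set lies a.s. in every face containing its mean.

Second, suppose that $\mathbb EU_n\to t\in\mathcal D$ and $\limsup\mathbb Eg(U_n)\le\varphi(t)$. By (H2), the $U_n$ are uniformly integrable, and a subsequence converges in law to some $U$ with $\mathbb EU=t$ and $\mathbb Eg(U)\le\varphi(t)$. "Passing to the limit" will mean applying this jointly to finitely many random vectors. Closed constraints are preserved in the limit.

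For $t\in\mathcal D$, let $\Phi(t)$ be the projection on $\mathbb R^m$ of the smallest face of $\operatorname{epi}\varphi$ containing $(t,\varphi(t))$. This convex set has $t$ in its relative interior, and $\varphi$ is affine on it. It is compact by superlinearity. Moreover $\Phi(y)\subset\Phi(t)$ for $y\in\Phi(t)$, and
$$\mathbb EU=t,\quad\mathbb E\varphi(U)\le\varphi(t)\quad\Longrightarrow\quad U\in\Phi(t)\ \text{ a.s.}\tag{4.1}$$

### 4.1. The axes

Set
$$\Lambda:=\{z\xi\ :\ z\text{ an extreme point of }\{h\le1\},\ \xi\in\mathbb R^N\}\setminus\{0\}.$$
This set spans $\mathbb R^m$ and is stable under multiplication by nonzero reals. A *circuit* is a minimal linearly dependent subset of $\Lambda$. Being equal or lying in a common circuit is an equivalence relation [18, §4.1]. Let $V_\alpha$ be the spans of its classes.

We have $\mathbb R^m=\bigoplus V_\alpha$. Otherwise, a union of bases chosen in the classes would contain a circuit meeting two classes. Let $P_\alpha$ be the associated projections. Then
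$$h(z)=\sum_\alpha h(P_\alpha z).\tag{4.2}$$
Indeed, the range of an extreme point lies in a single $V_\alpha$, since $\{e,e',e+e'\}$ is a circuit whenever $e,e'$ are independent vectors of that range. If $h(z)=1$, writing $z$ as a convex combination of extreme points gives $\sum_\alpha h(P_\alpha z)\le1$. The reverse inequality is subadditivity.

We take as axes the one dimensional spaces $V_\alpha$, spanned by $e_1,\dots,e_k\in\Lambda$, and let $\hat t$ be the component in the sum of the others. Then (2.1) holds. Let $A_i$ be the essential range of $u_{0,i}$ on $\Gamma$. Fix $C_h$ such that $h_i(\xi)\le C_hh_i(\xi')$ for all $i$ and all unit vectors $\xi,\xi'$.

### 4.2. From exactness to networks

**Lemma 4.1.** *Assume that the relaxation is exact, and let $u\in BV$ satisfy $\int_\Omega\varphi(u)<\infty$. There is a random function $U$, with $\mathbb E\|U\|_{BV}<\infty$ and $\mathbb EU=u$, such that*
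$$\mathbb Eg(U)=\varphi(u)\ \text{ a.e. in }\Omega,\qquad\mathbb Eh(DU)=h(Du)\ \text{ as measures},\tag{4.3}$$
$$\mathbb Eh\big((u_0-U)\otimes\nu\big)=h\big((u_0-u)\otimes\nu\big)\ \text{ a.e. on }\Gamma.\tag{4.4}$$

*Proof.* Let $G_g(v):=J(v)+\int_\Omega g(v)$ on $L^1$. Exactness says that $G_g^*=G_\varphi^*$, so $G_g^{**}\le G_\varphi$. Hence there are finitely valued random functions $U_n$ with $\mathbb EU_n\to u$ and $\limsup\mathbb EG_g(U_n)\le G_\varphi(u)$.

The functional $G_g$ is bounded below and superlinear, and has compact sublevel sets. By Prokhorov's theorem, a subsequence converges in law to some $U$ with $\mathbb EU=u$ and $\mathbb EG_g(U)\le G_\varphi(u)$.

In particular $\mathbb E\|U\|_{BV}<\infty$. By the Gauss–Green formula, the derivative and the trace commute with $\mathbb E$. Jensen's inequality gives "$\ge$" in the three claimed identities. The sum of their integrals satisfies the opposite inequality, so all three are equalities. ∎

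A *network* is a finite graph with a label $t^p\in\mathcal D$ at each vertex $p$, and a possibly empty finite list of *anchors* $(p,i,c)$, where $i\le k$ and $c\in A_i$. We require the following drawing property. Whenever distinct points of $\partial\Omega$ are assigned to the anchors, the graph can be drawn in $\Omega$, together with an arc from each anchor vertex to its point, using polygonal arcs that do not cross.

Since $N\ge2$, this holds for planar graphs without anchors. It also holds for *stars*, that is, otherwise disjoint paths issuing from one vertex, with one anchor at each free end. It is preserved by subdividing an edge and by attaching a planar graph at a single vertex.

A *$g$-decomposition* of a network is a random family $(U^p)$ of vectors of $\mathbb R^m$ such that:

- **(D1)** $\mathbb EU^p=t^p$ and $\mathbb Eg(U^p)\le\varphi(t^p)$ at each vertex;
- **(D2)** $\hat U^p=\hat t^p$ at each vertex;
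- **(D3)** $U^q_i-U^p_i\in[0,\infty)\,(t^q_i-t^p_i)$ for each edge $pq$ and each $i\le k$;
- **(D4)** $\mathbb E|U^p_i-c|\le C_h|t^p_i-c|$ for each anchor $(p,i,c)$.

**Lemma 4.2.** *Assume that the relaxation is exact. Consider a network with labels in $\mathcal D^\circ$ such that $t^q-t^p\in\Lambda\cup\{0\}$ on every edge. There is a random family satisfying (D1), (D4) and, on every edge,*
$$U^q-U^p=\lambda_{pq}(t^q-t^p)\quad\text{with a random ratio }\lambda_{pq}\ge0.\tag{4.5}$$

*Proof.* Fix $\varepsilon>0$. To each anchor $(p,i,c)$ assign a point in the support of $\mathcal H^{N-1}\llcorner\{x\in\Gamma:|u_{0,i}-c|<\varepsilon\}$. These measures are nonzero and atomless, so the points can be taken distinct. For each edge write $t^q-t^p=z\xi$, where $\xi\ne0$ and $z$ is either $0$ or an extreme point of $\{h\le1\}$.

Draw the network. After a local modification, the arc from $p$ to $q$ contains a short segment running from some $x_0$ to $x_0+\rho\xi$, with $\rho>0$. Thicken the drawing to obtain pairwise disjoint open subsets of $\Omega$ of finite perimeter:

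- a thin right circular cylinder $\Sigma_{pq}$ around each such segment;
- a connected set $O_p$ for each vertex, such that $\Sigma_{pq}$, slightly prolonged beyond its bases, enters $O_p$ and $O_q$.

At an anchor, let $O_p$ contain the part of $\Omega$ near the assigned boundary point.

Define $u=t^p$ on $O_p$ and $u(x)=t^p+\rho^{-1}z(x-x_0)$ on $\Sigma_{pq}$. Elsewhere let $u$ be a constant of $\mathcal D^\circ$. If the cylinders are thin enough, $u$ ranges in a compact subset of $\mathcal D^\circ$. Take $U$ from Lemma 4.1. By (4.3), $\mathbb E|DU|\le C|Du|$. Hence $U$ equals a random constant $U^p$ on $O_p$, and (D1) holds.

On $\Sigma_{pq}$ we have $DU=z\,h(DU)$ a.s. This is clear if $z=0$. Otherwise, the density of $DU$ with respect to $h(DU)$ ranges in $\{h\le 1\}$. By (4.3), its mean with respect to the normalized measure $\mathbb P\otimes h(DU)\llcorner\Sigma_{pq}$ is the extreme point $z$, so the density equals $z$.

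Let $\Sigma^r$ be the slightly prolonged coaxial cylinder of small radius $r$. By slicing,
$$DU(\Sigma^r)\,\xi=|\xi|\,\omega_{N-1}r^{N-1}(U^q-U^p).$$
The contribution of $\Sigma^r\cap\Sigma_{pq}$ to the left side is a nonnegative multiple of $z\xi$. The rest is carried by the two bases, where the jump of $u$ is $O(r)$, so it has expected norm $O(r^N)$. Letting $r\to0$ gives (4.5).

By Jensen's inequality, (4.4) holds separately for each summand in (2.1). For an anchor, evaluate the $i$-th identity at a point of $\Gamma$ where $U$ has trace $U^p$ and $|u_{0,i}-c|<\varepsilon$. This gives (D4) up to an error $(C_h+1)\varepsilon$. We conclude by passing to the limit as $\varepsilon\to0$. ∎

**Proposition 4.3.** *If the relaxation is exact, every network has a $g$-decomposition.*

*Proof.* *Step 1: interior labels.* Replace $t^p$ by $(1-\delta)t^p+\delta\bar t$, where $\bar t\in\mathcal D^\circ$. The cones in (D3) are unchanged, and the values of $\varphi$ converge as $\delta\to0$. By passing to the limit, we may thus assume that all labels lie in $\mathcal D^\circ$.

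*Step 2: condition (D3).* Complete $e_1,\dots,e_k$ to a basis of $\mathbb R^m$ contained in $\Lambda$, and write $t^q-t^p=\sum_e\beta_ee$ in this basis. Subdivide the edge $pq$ into a path which repeats $n$ times the steps $\beta_ee/n$. For large $n$ the new labels lie in $\mathcal D^\circ$. Summing (4.5) along the path gives (D3) for the original edge.

*Step 3: condition (D2).* Fix an original vertex $p$ and a space $V=V_\alpha$ of dimension at least two, with projection $P$. We attach at $p$ a planar graph which forces $PU^p$ to be close to $Pt^p$.

Every $t\in\mathcal D$ is a convex combination of extreme points $y$ of $\Phi(t)$, and these satisfy $\Phi(y)=\{y\}$. Since $\mathcal D^\circ\ne\emptyset$, there are two such points $y^\pm$ with $Py^+\ne Py^-$.

Choose $v\in\Lambda\cap V$. It lies in a circuit with at least three elements, so $\Lambda\setminus\mathbb Rv$ contains a basis $B$ of $\mathbb R^m$. Each $e\in B\cap V$ lies in a circuit $\{v,e,b_1,\dots,b_r\}$. After rescaling $e$ and the $b_l$, we may assume that
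$$v+e+b_1+\dots+b_r=0.\tag{4.6}$$

For small $\eta>0$, take a path $x^0=t^p,x^1,\dots,x^n$ with steps $\pm\eta e$, $e\in B$. Form the ladder with rails $(x^j)$ and $(x^j+\eta v)$, and with a rung from each $x^j$ to $x^j+\eta v$. Each of its squares has labels $x,\ x+\eta e,\ x+\eta e+\eta v,\ x+\eta v$. When $e\in V$, add inside the square a path from $x+\eta e+\eta v$ to $x$, with steps $\eta b_1,\dots,\eta b_r$. The resulting graph is planar.

Suppose that (4.5) holds on this graph. Since $e$ and $v$ are independent, the two rungs of each square have the same ratio. So all rungs have a common ratio $\lambda$. When $e\in V$, relation (4.6) is, up to a factor, the only linear relation in its circuit. The edge from $x$ to $x+\eta e$ therefore has ratio $\lambda$ too. When $e\notin V$, we have $Pe=0$. Writing $U^j$ for the random vector at $x^j$, we obtain
$$P(U^j-U^p)=\lambda\,P(x^j-t^p)\qquad\text{for all }j.\tag{4.7}$$

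We can choose a sequence of such ladders, with all labels in $\mathcal D^\circ$, having vertices $x^{j_\pm}\to y^\pm$ with $\varphi(x^{j_\pm})\to\varphi(y^\pm)$. To do so, first move $y^\pm$ slightly towards $t^p$. Then follow, within distance $O(\eta)$, the polygonal line from $t^p$ through these two interior points, with $\eta$ small enough.

Attach such ladders for all $p$ and $V$ at once, and apply Lemma 4.2. By (4.1), every limit in law of $U^{j_\pm}$ is the constant $y^\pm$. Subtracting the identities (4.7) for $j_+$ and $j_-$ shows that $\lambda\to1$ in probability. Then (4.7) gives $PU^p\to Pt^p$ in probability. Passing to the limit at the original vertices yields (D1)–(D4). ∎

### 4.3. Rigid networks

Consider a planar network without anchors, with labels $t=(t^p)$. Let $K(t)$ be the set of deterministic families $(y^p)$ which satisfy (D2), (D3) and $y^p\in\Phi(t^p)$. It is compact and convex. By (4.1), every $g$-decomposition ranges in $K(t)$. Conversely, a random point of $K(t)$ with mean $t$ is a $\varphi$-decomposition. We call the network *rigid* if $K(t)=\{t\}$.

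*Every extreme point $y$ of $K(t)$ defines a rigid network on the same graph.* Indeed, $K(y)\subset K(t)$. If $y'\in K(y)$, then also $y-\varepsilon(y'-y)\in K(y)$ for small $\varepsilon>0$, and extremality forces $y'=y$.

Let $R_i$ be the set of $i$-th coordinates of all labels of all rigid planar networks. Applying Minkowski's theorem to networks with one vertex, we see that $\operatorname{co}R_i$ is the projection of $\mathcal D$ on the $i$-th axis. We call the bounded components of $\mathbb R\setminus\overline{R_i}$ the *primary gaps* of that axis. For $t\in\mathcal D$, each $t_i$ then lies in $\overline{R_i}$ or in a primary gap.

Let $Q(t)$ be the box obtained by letting each coordinate of $t$ which lies in a primary gap vary over the closure of that gap. The other coordinates, including $\hat t$, are kept fixed. If $y\in Q(t)\cap\mathcal D$, then $Q(y)$ is a face of $Q(t)$.

**Lemma 4.4.** *i) Every planar network without anchors has a $\varphi$-decomposition in which each $U^p$ is a.s. a vertex of $Q(t^p)$.*

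*ii) If the relaxation is exact, every network has a $g$-decomposition with $U^p\in Q(t^p)$ a.s. for all $p$.*

*Proof.* Given $c\in R_i$, take a rigid network having a label with $i$-th coordinate $c$, and join that vertex to $p$ by a new edge. Any decomposition of the enlarged network is deterministic on the rigid part. By (D3), it satisfies $U_i^p\ge c$ if $t^p_i\ge c$, and $U^p_i\le c$ if $t^p_i\le c$.

If $t_i^p$ lies in a primary gap $(a,b)$, do this with two values $a_n\le a$ and $b_n\ge b$ of $R_i$ tending to $a$ and $b$. In the limit $a\le U^p_i\le b$. If $t^p_i\in\overline{R_i}$, use values tending to $t_i^p$ from one side. In the limit $U^p_i-t^p_i$ has constant sign and zero mean, so it vanishes. Doing this for all $p$ and $i$, we obtain ii) from Proposition 4.3.

For i), write the labelling of each enlarged network as a convex combination of extreme points of its set $K$. These are rigid, so the resulting $\varphi$-decomposition satisfies $U_i^p\in R_i$. In the limit, $U^p\in Q(t^p)$ and $U^p_i\in\overline{R_i}$ for all $i$. Thus $U^p$ is a vertex. ∎

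### 4.4. The orientation

Let $Q=Q(t)$ with $t\in\mathcal D^\circ$, so that $Q\cap\mathcal D$ has the same dimension as $Q$. By Lemma 4.4 i) for networks with one vertex, $\varphi|_Q$ is the convex envelope of its values at the vertices of $Q$. Its maximal regions of affinity, which we call *cells*, are therefore polytopes subdividing $Q\cap\mathcal D$. Their vertices are vertices of $Q$.

A *wall* is a facet $W$ of a cell which is not contained in the relative boundary of $Q$. It is the projection of a face of $\operatorname{epi}(\varphi|_Q)$, so
$$U\in Q\text{ a.s.},\quad\mathbb EU=y\in W,\quad\mathbb E\varphi(U)\le\varphi(y)\quad\Longrightarrow\quad U\in W\text{ a.s.}\tag{4.8}$$
In this subsection we identify each closed primary gap with $[0,1]$ by the increasing affine map.

**Lemma 4.5.** *Each wall lies in a hyperplane $\{y_i=y_j\}$ or $\{y_i+y_j=1\}$ of $Q$, with $i\ne j$. On the wall, $y_i$ takes all values in $[0,1]$.*

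*Proof.* Let $\sum\alpha_iy_i=\beta$ be the equation of $W$ in $Q$. Suppose that three coefficients, say $\alpha_1,\alpha_2,\alpha_3$, are nonzero. Take $y$ in the relative interior of $W$ and set
$$a=\eta\Big(\frac{e_1}{\alpha_1}-\frac{e_2}{\alpha_2}\Big),\qquad b=\eta\Big(\frac{e_2}{\alpha_2}-\frac{e_3}{\alpha_3}\Big).$$
For small $\eta>0$, the parallelogram $y,\ y+a,\ y+a+b,\ y+b$ lies in $W$. Apply Lemma 4.4 i) to the network formed by its sides and the diagonal from $y$ to $y+a+b$. By (4.8), the four random vectors lie in $W$.

On each edge, (D3) allows only two coordinates to change. The equation of $W$ then makes the random increment a multiple of the increment of the labels. As $a$ and $b$ are independent, the two triangles show that all five ratios equal one random number $\lambda$, and $\mathbb E\lambda=1$.

The second coordinates at $y+a$, $y$, $y+b$ thus form an arithmetic progression with step $\lambda\eta/\alpha_2$. They belong to $\{0,1\}$, so $\lambda=0$ a.s., a contradiction.

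If only one coefficient were nonzero, $W$ would lie in a facet of $Q$, since it contains vertices of $Q$. So exactly two are nonzero. The projection of $W$ on the corresponding square is a nondegenerate segment joining two corners and parallel to no side. It is a diagonal. ∎

We say that such a wall *links* the two primary gaps in which $y_i$ and $y_j$ vary. The link is *positive* in the first case of Lemma 4.5 and *negative* in the second. The walls of all the boxes $Q(t)$, $t\in\mathcal D^\circ$, define a signed multigraph on the set of primary gaps.

**Lemma 4.6.** *The primary gaps can be oriented so that each wall linking $I$ and $I'$ lies in $\{\tau_I(y_i)=\tau_{I'}(y_j)\}$.*

*Proof.* It suffices to show that every cycle has an even number of negative links. One can then orient one gap in each connected component and propagate the choice along the links.

Let $W_l$ link $I_l$ and $I_{l+1}$, for $l\in\mathbb Z/r\mathbb Z$. Choose $y^l\in W_l$ whose coordinates along these two gaps equal $1/2$. Apply Lemma 4.4 i) to the cycle with labels $y^1,\dots,y^r$. By (D3), $U^{l-1}$ and $U^l$ have the same coordinate $X_l\in\{0,1\}$ along $I_l$. By (4.8), $U^l\in W_l$. Hence $X_{l+1}=X_l$ for a positive link and $X_{l+1}=1-X_l$ for a negative one. Going once around the cycle proves the claim. ∎

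### 4.5. Proof of Theorem 2.3

*Step 1: the grid.* Fix the orientations of Lemma 4.6. For a connected component $\kappa$ of the graph of links, let $B_\kappa\subset[0,1]$ be the closure of
$$\{0,1\}\cup\bigcup_{I\in\kappa}\tau_I(A_{i(I)}\cap I),$$
where $i(I)$ is the axis of $I$. The gaps of our grid are the intervals $\tau_I^{-1}(H)$, where $I\in\kappa$ and $H$ is a component of $[0,1]\setminus B_\kappa$. Each is oriented like $I$. The gaps of the $i$-th axis do not meet $A_i$, so the grid is admissible.

In the coordinate $\tau_I$, the rounding $T_s$ acts on $\bar I$ by a nondecreasing map of $[0,1]$. This map is the same for all $I\in\kappa$.

*Step 2: $L\varphi=\varphi$.* Let $t\in\mathcal D^\circ$ and $Q=Q(t)$. If $Q=\{t\}$, then $T_st=t$. Otherwise, the hyperplanes of the walls cut $Q$ into closed polytopes of full dimension. Let $\Delta$ be one containing $t$. Its relative interior meets $\mathcal D^\circ$ and meets the boundary of no cell. So $\Delta$ lies in a cell, and $\varphi$ is affine on $\Delta$.

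Within $Q$, the set $\Delta$ is defined by inequalities $\tau_I(y_i)\le\tau_{I'}(y_j)$ between linked gaps. By Step 1, $T_s$ preserves these inequalities. Hence $T_st\in\Delta$ for all $s$, and $L\varphi(t)=\varphi(t)$.

For a general $t\in\mathcal D$, let $t^n\to t$ along a segment from an interior point, so that $\varphi(t^n)\to\varphi(t)$. By monotonicity, $\int_0^1|(T_st^n)_i-(T_st)_i|\,ds=|t^n_i-t_i|\to0$. Fatou's lemma gives $L\varphi(t)\le\varphi(t)$. Since $L\varphi\ge\varphi$ everywhere, i) is proved.

*Step 3: exactness.* If $g=\varphi$ on $S$, then $Lg=L\varphi=\varphi$ and Theorem 2.2 applies. Conversely, assume that the relaxation is exact. Outside $\mathcal D$ both functions are infinite, so let $y\in S\cap\mathcal D$. Fix $\varepsilon>0$. We build a star with centre labelled $y$ and one leg for each coordinate $y_i$ lying in a primary gap $I$.

Let $\kappa$ be the component of $I$. Since $y\in S$, we have $\tau_I(y_i)\in B_\kappa\cap(0,1)$. So there are $I_0\in\kappa$ and $c\in A_{i(I_0)}\cap I_0$ such that $\theta:=\tau_{I_0}(c)$ is within $\varepsilon$ of $\tau_I(y_i)$. Choose:

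- a chain $I_0,\dots,I_r=I$, with $r\ge0$, in which a wall $W_l$ links $I_{l-1}$ and $I_l$;
- a point $y^0\in\mathcal D$ whose coordinate along $I_0$ is $c$;
- points $y^l\in W_l$ at which both $\tau_{I_{l-1}}$ and $\tau_{I_l}$ equal $\theta$.

The leg is the path with labels $y^0,\dots,y^r,y$. Its first vertex is anchored with index $i(I_0)$ and value $c$.

Take the decomposition of Lemma 4.4 ii), and let $Y$ be its value at the centre. By (D4), the coordinate $\tau_{I_0}$ of $U^0$ equals $\theta$. If $\tau_{I_{l-1}}$ equals $\theta$ at $U^{l-1}$, it does so at $U^l$ by (D3). Since $U^l\in W_l$ by (4.8), $\tau_{I_l}$ then equals $\theta$ at $U^l$ as well. By induction $U^r_i=y^r_i$.

On the last edge, (D3) shows that $Y_i-y^r_i$ has constant sign. Therefore
$$\mathbb E|Y_i-y_i^r|=|y_i-y^r_i|\le\varepsilon|I|.$$
The coordinates without a leg are fixed, because $Y\in Q(y)$. Thus $Y\to y$ in $L^1$ as $\varepsilon\to0$, and
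$$g(y)\le\liminf_{\varepsilon\to0}\mathbb Eg(Y)\le\varphi(y).\qquad∎$$

## 5. Counterexamples

Let $N\ge2$. Observe that if (2.1) holds, an extreme point of $\{h\le1\}$ has only one nonzero block. So $\Lambda$ is contained in the union of the axes and of $\{0\}\times\mathbb R^{m-k}$.

**Example 5.1 (no splitting).** Let $m\ge2$ and assume that $h(Oz)=h(z)$ for all orthogonal $m\times m$ matrices $O$. This covers the Frobenius, nuclear and spectral norms. Then $\Lambda=\mathbb R^m\setminus\{0\}$, so every admissible grid has $k=0$ and $Lg=g$. By Theorem 2.4, *the relaxation is exact only when $g$ is convex*.

**Example 5.2 (no orientation).** Let $m=2$, $h(z)=|z_1|+|z_2|$ and $\Gamma=\emptyset$. For $\sigma\in\{-1,1\}^2$ choose $\gamma_\sigma$ with $0<|\gamma_\sigma|<1$. Set
$$g(0)=0,\qquad g(\pm e_1)=g(\pm e_2)=1,\qquad g(\sigma)=2+\gamma_\sigma,$$
and $g=+\infty$ elsewhere. Then *the relaxation is exact if and only if $\prod_\sigma\gamma_\sigma>0$.*

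On the unit square with opposite corners $0$ and $\sigma$, we have
$$g^{**}(t)=|t_1|+|t_2|+\gamma_\sigma\begin{cases}\min(|t_1|,|t_2|)&\text{if }\gamma_\sigma<0,\\(|t_1|+|t_2|-1)_+&\text{if }\gamma_\sigma>0.\end{cases}$$
Indeed, this is the convex envelope on each square, and it is convex across the axes because $|\gamma_\sigma|<1$. The nine points of $\operatorname{dom}g$ give extreme points of the epigraph. So an admissible grid with $Lg=g^{**}$ satisfies $S\cap[-1,1]^2=\{-1,0,1\}^2$. It has $k=2$, and its axes are the coordinate axes by the observation above.

Give each of the four gaps in $[-1,1]$ the sign $+$ if $\tau_I(r)=|r|$, and $-$ otherwise. Then $Lg=g^{**}$ on the square of $\sigma$ exactly when the product of the signs of its two gaps is $-\operatorname{sign}\gamma_\sigma$. These four equations are solvable if and only if $\prod_\sigma\gamma_\sigma>0$. Exactness therefore cannot be checked one square at a time.

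## 6. Application to multiphase problems

### 6.1. Minimal partitions

Let $a_0,\dots,a_m\in\mathbb R^m$ be affinely independent. Let $g$ vanish at these points and equal $+\infty$ elsewhere, and let $u_0$ take its values among them. Then $(\mathcal P_g)$ is a partition problem with $m+1$ phases, arbitrary bounded bulk costs, and surface tensions $\sigma_{jl}(\xi)=h((a_j-a_l)\otimes\xi)$. The problem $(\mathcal P_{g^{**}})$ is its relaxation on the simplex.

**Corollary 6.1.** *Let $N\ge2$. This relaxation is exact if and only if the phases can be numbered so that*
$$h\Big(\sum_{j=1}^m(a_j-a_{j-1})\otimes\xi_j\Big)=\sum_{j=1}^mh\big((a_j-a_{j-1})\otimes\xi_j\big)\qquad\text{for all }\xi_1,\dots,\xi_m\in\mathbb R^N.\tag{6.1}$$

*Proof.* Assume (6.1) and write $t=a_0+\sum t_j(a_j-a_{j-1})$. The simplex is $\{1\ge t_1\ge\dots\ge t_m\ge0\}$. Take the gaps $\{0<t_j<1\}$ with the increasing orientation. Then $T_s$ maps the simplex to its vertices, so $Lg=g^{**}$.

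Conversely, let $Lg=g^{**}$ for an admissible grid, and let $t$ be interior to the simplex. The map $s\mapsto T_st$ must take all $m+1$ vertices as values. Each of the first $k$ coordinates changes at most once, and the others never change. So $k=m$, and successive vertices differ in exactly one coordinate. Numbering them in this order turns (2.1) into (6.1). ∎

The sufficiency of (6.1) is the known case of ordered labels [19]. The corollary shows that there is no other case. Since (6.1) forces $\sigma_{20}=\sigma_{21}+\sigma_{10}$, *no integrand satisfying (H1) gives an exact simplex relaxation for three or more phases with equal surface tensions* when $N\ge2$. This includes the relaxation of [7].

### 6.2. Coupled phase fields

Let $h(z)=\sum_{i=1}^mh_i(z_i)$, let $u_0$ range in $\mathbb Z^m$, and set
$$\varphi(t)=\sum_i\psi_i(t_i)+\sum_{i<j}\psi_{ij}(t_i-t_j).$$
Assume that the $\psi_i$ and $\psi_{ij}$ are finite, convex, and affine between consecutive integers, and that the $\psi_i$ are superlinear. Then *Theorem 2.2 applies to every lower semicontinuous $g\ge\varphi$ which equals $\varphi$ on $\mathbb Z^m$.*

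To see this, take the gaps $(n,n+1)$ with the increasing orientation, so that $(T_st)_i=\lceil t_i-s\rceil$. As $s$ varies, each $(T_st)_i$ and each $(T_st)_i-(T_st)_j$ takes at most two consecutive integer values. Hence $Lg=L\varphi=\varphi$. This function is convex and lies below $g$, so it equals $g^{**}$.

## Appendix A. Lower semicontinuity

**Lemma A.1.** *For every Borel set $\Gamma\subset\partial\Omega$, the functional $J$ is lower semicontinuous on $L^1(\Omega;\mathbb R^m)$.*

*Proof.* Set $u_0=0$ on $\partial\Omega\setminus\Gamma$. Suppose first that $\Gamma=O\cap\partial\Omega$ with $O$ open. Extend all competitors outside $\Omega$ by a fixed $W^{1,1}$ function with trace $u_0$. Up to a constant, $J(u)$ is then $\int_{\Omega\cup O}h(Du)$, which is lower semicontinuous.

Replacing a Borel set $\Gamma$ by a relatively open set $\Gamma'\supset\Gamma$ changes $J(u)$ by at most $C\|u\|_\infty\mathcal H^{N-1}(\Gamma'\setminus\Gamma)$. So $J$ is lower semicontinuous along uniformly bounded sequences.

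Now let $u_n\to u$ with $J(u_n)\to\ell<\infty$. The sequence is bounded in $BV$, and its traces are bounded in $L^1$. Given $M>1$, the coarea formula for $|u_n|$ provides $r_n\in(M,M^2)$ such that
$$r_n\operatorname{Per}(\{|u_n|<r_n\};\Omega)\le C/\log M.$$
By the formula for the derivative of a $BV$ function cut along a set of finite perimeter [1, Theorem 3.84], $v_n:=u_n\mathbf 1_{\{|u_n|<r_n\}}$ satisfies
$$J(v_n)\le J(u_n)+\frac C{\log M}+C\int_{\Gamma\cap\{|u_n|\ge M\}}|u_0|\,d\mathcal H^{N-1}.$$
The last two terms tend to $0$ as $M\to\infty$, uniformly in $n$.

A subsequence of $(v_n)$ converges in $L^1$ to some $v^M$, and $J(v^M)\le\ell+o(1)$ by the bounded case. We have $|v^M|\le|u|$, and $v^M=u$ on $\{|u|<M\}$. So $v^M\to u$ in $L^1$, and the traces of $v^M$ and $u$ agree a.e. where the trace of $u$ has norm less than $M$. Lower semicontinuity of the interior term and Fatou's lemma on $\Gamma$ give $J(u)\le\ell$. ∎

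## References

[1] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford, 2000.

[2] G. Bouchitté, I. Fragalà, *A duality theory for non-convex problems in the calculus of variations*, Arch. Ration. Mech. Anal. 229 (2018).

[3] G. Bouchitté, M. Phan, *A convex relaxation method for free boundary problems*, hal-04820298 (2024).

[4] G. Bouchitté, M. Phan, *Calibrations for minimal surfaces with free boundary and Cheeger-type problems*, arXiv:2511.03322.

[5] K. Bredies, J. A. Iglesias, D. Walter, *On extremal points for some vectorial total variation seminorms*, arXiv:2404.12831.

[6] M. Burger, Y. Dong, M. Hintermüller, *Exact relaxation for classes of minimization problems with binary constraints*, arXiv:1210.7507.

[7] A. Chambolle, D. Cremers, T. Pock, *A convex approach to minimal partitions*, SIAM J. Imaging Sci. 5 (2012).

[8] A. Chambolle, J. Darbon, *On total variation minimization and surface evolution using parametric maximum flows*, Int. J. Comput. Vis. 84 (2009).

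[9] T. F. Chan, S. Esedoḡlu, M. Nikolova, *Algorithms for finding global minimizers of image segmentation and denoising models*, SIAM J. Appl. Math. 66 (2006).

[10] P. Fulla, S. Živný, *On planar valued CSPs*, arXiv:1602.06323.

[11] H. Hirai, *L-convexity on graph structures*, arXiv:1610.02469.

[12] A. V. Karzanov, *Minimum 0-extensions of graph metrics*, European J. Combin. 19 (1998).

[13] V. Kolmogorov, J. Thapper, S. Živný, *The power of linear programming for general-valued CSPs*, arXiv:1311.4219.

[14] V. Kolmogorov, S. Živný, *The complexity of conservative valued CSPs*, arXiv:1110.2809.

[15] J. Lellmann, F. Lenzen, C. Schnörr, *Optimality bounds for a variational relaxation of the image partitioning problem*, arXiv:1112.0974.

[16] L. Lovász, *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer, 1983.

[17] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

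[18] J. Oxley, *Matroid Theory*, 2nd ed., Oxford, 2011.

[19] T. Pock, D. Cremers, H. Bischof, A. Chambolle, *Global solutions of variational models with convex regularization*, SIAM J. Imaging Sci. 3 (2010).

[20] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[21] A. Visintin, *Nonconvex functionals related to multiphase systems*, SIAM J. Math. Anal. 21 (1990).
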